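# Penalized MM Regression with Strong Signals: A Sharp Threshold for Robust Bridge Regression

Claude

*Autonomous unpublished manuscript*

The MM bridge regression estimator minimizes a bounded loss plus an $L_\gamma$ penalty. We ask how large the true coefficients can be before every choice of the regularization parameter fails, and answer the question for $0<\gamma\le1$ and independent normal covariates. The critical sample size for variable selection is $n^*=K\big(\sum_j|\beta_{0j}|^\gamma\big)^{2/(2-\gamma)}\log p$ with an explicit constant $K$. Thus a stronger signal needs more data, even without outliers. Below $n^*$, every estimate on the regularization path either collapses toward zero or contains many irrelevant variables, and we find the exponent of their number. The constant is sharp for the MM-LASSO in all the dimension regimes considered, and for $\gamma<1$ in a range that includes $p\le n$. We also obtain a second threshold, for consistent prediction, and the amount of contamination that causes breakdown. A simple constraint on the loss removes the dependence on the signal strength.

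*Keywords*: Bridge regression, Lasso, MM estimator, Phase transition, Robust regression, Variable selection.

## 1 Introduction

Suppose that the data follow the linear model

$$y_i=\mathbf x_i^T\beta_0+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

or $Y=X\beta_0+\varepsilon$, where $\beta_0\in R^p$ has $s$ nonzero components. The bridge estimator of Frank and Friedman (1993) penalizes the residual sum of squares by a multiple of

$$P(\beta)=\sum_{j=1}^p|\beta_j|^\gamma .$$

It selects variables when $0<\gamma\le1$, and $\gamma=1$ gives the LASSO (Tibshirani, 1996). For independent normal covariates and light-tailed errors, Wainwright (2009) showed that the LASSO finds the true model from about $2s\log(p-s)$ observations, provided that the nonzero coefficients are not too small. They may be arbitrarily large.

To resist outliers and leverage points, Arslan (2015) and Smucler and Yohai (2017) replaced the sum of squares by the bounded loss of the MM method of Yohai (1987). The result is the MM bridge regression (MM-BR) estimator, called the MM-LASSO when $\gamma=1$. The case $\gamma=2$ is due to Maronna (2011).

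The simulations in Arslan (2015) contain a puzzle. In a setting with normal errors, no outliers and ten large coefficients, the MM-LASSO has median model error $0.22$ but mean model error $27.19$. In Section 4 we show that these figures are consistent with the estimate being the zero vector in about a quarter of the runs. This suggests a question. *Can a signal be too strong for the MM-BR estimator, however it is tuned, and where is the limit?*

A bounded loss can pay for only a bounded amount of penalty. Smucler and Yohai (2017) showed accordingly that the breakdown point is at least $1-1/n$ for a fixed regularization parameter, and cautioned that this may say little about robustness. Their asymptotic theory, like that of Arslan (2015) and Kepplinger (2021), keeps $p$ and $\beta_0$ fixed, so the question does not arise there. In high dimensions, Loh (2017) and Elsener and van de Geer (2018) obtained LASSO-type rates for stationary points in a neighborhood of $\beta_0$. The closest work on the global minimizer is that of Beyhum and Portier (2022). For $\gamma=1$ they obtained the LASSO rate under the condition $\|\beta_0\|_1^2\log(np)/n\to0$. These papers give sufficient conditions. They do not determine whether a restriction on the size of $\beta_0$ is necessary, or what happens when it fails.

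We show that the restriction is necessary and locate the boundary. For coefficients of constant size, the MM-BR estimator needs a sample size of order $s^{2/(2-\gamma)}\log p$. In particular, the MM-LASSO needs $s^2\log p$ observations where the LASSO needs $s\log p$. The lower bounds hold along the whole regularization path, so they cover BIC, cross-validation and every other tuning rule.

Section 2 defines the critical sample size and states the main results. Section 3 gives a constrained estimator that is free of the restriction. Section 4 returns to the simulation figures, and Section 5 concludes. All proofs are in the Appendix.

## 2 MM Bridge Regression with Strong Signals

### 2.1 The Estimator

Let $r_i(\beta)=y_i-\mathbf x_i^T\beta$, let $\hat\sigma$ be a preliminary scale estimate, and fix $0<\gamma\le1$. For $\lambda>0$, an MM-BR estimate $\hat\beta_\lambda$ is a global minimizer over $R^p$ of

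$$L(\beta)=l(\beta)+\lambda P(\beta),\qquad l(\beta)=\sum_{i=1}^n\rho\left(\frac{r_i(\beta)}{\hat\sigma}\right).\tag{2}$$

Arslan (2015) multiplies $l$ by $\hat\sigma^2$, which only reparametrizes the path $\{\hat\beta_\lambda:\lambda>0\}$. If there are several minimizers, our statements apply to all of them.

Let $S$ be the support of $\beta_0$, let $P_0=P(\beta_0)$, and let $FP(\beta)$ be the number of $j\notin S$ with $\beta_j\ne0$. We write $\|\cdot\|$ for the Euclidean or operator norm, and "w.h.p." for "with probability tending to one". The letters $c$ and $C$ denote positive constants that do not depend on $n$. The quantities $p$, $s$ and $\beta_0$ may depend on $n$, while $\rho$ and the error distribution $F$ do not. We assume the following throughout.

A1: $\rho$ is even and nondecreasing on $[0,\infty)$, $\rho(0)=0$, $\rho(x)=1$ for $|x|\ge c_0$, and $\rho''$ is Lipschitz.

A2: The $\mathbf x_i$ are iid $N_p(\mathbf 0,I)$. The errors are iid and independent of $X$, with an even density that is nonincreasing on $(0,\infty)$.

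A3: $\hat\sigma$ converges in probability to a positive constant. We choose the unit of the response so that this constant is $1$, and put

$$b=E\rho(\varepsilon_1),\qquad A=E\rho'(\varepsilon_1)^2,\qquad B=E\rho''(\varepsilon_1).$$

We assume $B>0$.

A4: $1\le s\le p/2$, $s\log p=o(n)$, $p\ge n^c$, and $\min_{j\in S}|\beta_{0j}|\ge c$.

The bisquare function satisfies A1, and A2 requires no moments of the errors. These assumptions imply $A>0$ and $b<1$. The scale may be computed from the same data in any way; see Smucler (2019) for S estimation with growing $p$.

### 2.2 The Critical Sample Size

Two requirements on $\lambda$ compete. The first is that irrelevant variables be excluded. Define

$$\Lambda=\left(\frac{\sqrt{2A}}{2-\gamma}\right)^{2-\gamma}\left(\frac{2(1-\gamma)}B\right)^{1-\gamma},\qquad \lambda(v)=\Lambda n\left(\frac{v\log p}n\right)^{1-\gamma/2},$$

where $v>0$ and $0^0=1$. Elementary calculus gives

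$$\inf_{u>0}\left\{\tfrac12nBu+\lambda(v)u^{\gamma-1}\right\}=H(v),\qquad H(v)=\sqrt{2Avn\log p}.\tag{3}$$

In a quadratic approximation of the loss, a variable therefore enters when its score exceeds $H(v)$ in absolute value. The scores of irrelevant variables are approximately $N(0,nA)$, so $\lambda$ should exceed $\lambda(1)$.

The second requirement is that $\beta_0$ be preferred to the zero vector. Since $L(\mathbf 0)\le n$ and $L(\beta_0)\approx nb+\lambda P_0$, the parameter $\lambda$ should stay below

$$\lambda^*=n(1-b)/P_0 .$$

We have $\lambda^*=\lambda(n/n^*)$, where

$$n^*=\left(\frac{\Lambda P_0}{1-b}\right)^{2/(2-\gamma)}\log p.\tag{4}$$

For the MM-LASSO this reads

$$n^*=\frac{2A}{(1-b)^2}\,\|\beta_0\|_1^2\log p.\tag{5}$$

Passing to a subsequence if necessary, we assume that the limits

$$\theta=\lim\frac n{n^*}\in[0,\infty],\qquad \kappa=\lim\frac{\log^+(p/n)}{\log p}\in[0,1]$$

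exist. Put $v_0=\kappa$ if $\gamma=1$, and $v_0=C_0\kappa$ if $\gamma<1$. The constant $C_0\ge1$ depends only on $\gamma$, $\rho$ and $F$, and is fixed in the proof of Lemma 3. Note that $v_0=0$ when $p\le n$.

### 2.3 Asymptotic Properties of the Path

*Collapse.* The first proposition shows that the estimator changes abruptly at $\lambda^*$.

**Proposition 1.** *Let $\lambda=\lambda(v)$ for a fixed $v>v_0$.*

*(i) If $v<\theta$, then for every $\eta>0$, w.h.p. the support of $\hat\beta_\lambda$ contains $S$,*

$$FP(\hat\beta_\lambda)\le p^{1-v+\eta},\quad\text{and}\quad \|\hat\beta_\lambda-\beta_0\|^2+\frac{\|X(\hat\beta_\lambda-\beta_0)\|^2}n\le\frac{Cs\log p+p^{1-v+\eta}}n.$$

*(ii) If $v>\theta$, then $P(\hat\beta_\lambda)/P_0\to0$ in probability. The fraction of observations with $|r_i(\hat\beta_\lambda)|\le c_0\hat\sigma$ also tends to zero in probability.*

Since $v>\kappa$, the error bound in (i) tends to zero for small $\eta$. If $v>1$, there are no false positives. In (ii), the estimator rejects almost all of an uncontaminated sample as outliers.

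*Failure of all tuning rules.* When $\theta<1$, the collapse occurs before the irrelevant variables have been removed.

**Proposition 2.** *Let $\theta<1$ and $0<\eta<1-\theta$. Let $k_n$ satisfy $0\le k_n\le p^{1-\theta-\eta}$ and $k_n\log p=o(n)$. Then w.h.p. the following hold simultaneously for all $\lambda>0$.*

*(i) Either $P(\hat\beta_\lambda)\le\eta P_0$ or $FP(\hat\beta_\lambda)>k_n$.*

*(ii) $\|X(\hat\beta_\lambda-\beta_0)\|^2>k_n\log p$ and $\|\hat\beta_\lambda-\beta_0\|^2\ge ck_n/n$.*

*(iii) If also $\gamma=1$, $\theta>0$ and $\|\beta_0\|_\infty\|\beta_0\|_1=O(\|\beta_0\|^2)$, then either $\hat\beta_\lambda=\mathbf 0$ or $FP(\hat\beta_\lambda)>k_n$.*

The last condition in (iii) holds when the nonzero coefficients have comparable sizes. Part (ii) is related to the noise barrier of Bellec (2018), by which a convex estimator with too small a penalty has a large error. Here a larger penalty cannot overcome the barrier.

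Call an estimate *collapsed* if $P(\hat\beta_\lambda)\le P_0/2$. Any other fixed fraction in $(0,1)$ could replace $1/2$. The two propositions give the following thresholds.

**Corollary.** *(i) The probability that the path contains a noncollapsed estimate with support $S$ tends to $0$ if $\theta<1$, and to $1$ if $\theta>\max(1,v_0)$. Under the additional conditions of Proposition 2(iii), the word "noncollapsed" can be omitted.*

*(ii) If $v_0<\theta<1$, the smallest number of false positives of a noncollapsed estimate on the path is $p^{1-\theta+o_p(1)}$.*

*(iii) The best prediction error $\inf_\lambda n^{-1}\|X(\hat\beta_\lambda-\beta_0)\|^2$ tends to zero in probability if $\theta>v_0$, and does not if $\theta<\kappa$.*

Hence $n^*$ is the sharp threshold for selection whenever $v_0\le1$. This always holds for $\gamma=1$. For $\gamma<1$ it holds when $p\le n^a$, for some $a>1$ depending on $C_0$. In the remaining cases the threshold is determined within the factor $C_0$. For the MM-LASSO the phases are as follows.

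| Range of $\theta=\lim n/n^*$ | Best behavior available on the path |
|---|---|
| $\theta>1$ | Consistent estimation and exact selection |
| $\kappa<\theta<1$ | Consistent estimation, with $p^{1-\theta+o_p(1)}$ false positives |
| $\theta<\kappa$ | No consistent fitted values |

All three phases occur already for $s=1$. For example, take $p=n^2$ and let the single nonzero coefficient be a suitable multiple of $\sqrt{n/\log n}$.

*Resistance to leverage points.* Above the threshold, the signal strength still limits the robustness of the estimator.

**Proposition 3.** *Let $v_0<v<\theta<\infty$ and $\lambda=\lambda(v)$, and put*

$$\alpha^*=(1-b)\left\{1-(v/\theta)^{1-\gamma/2}\right\}.$$

*Add $m$ observations to the sample, where $m/n\to\alpha$, and keep $\lambda$ and $\hat\sigma$ unchanged. If $\alpha<\alpha^*$, then w.h.p. $\|\hat\beta_\lambda-\beta_0\|\le C$ for every choice of the added observations. If $\alpha>\alpha^*$, then adding $m$ copies of $(\mathbf x,y)=(\beta_0,0)$ makes $\|\hat\beta_\lambda-\beta_0\|\to\infty$ in probability.*

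For the values $v>1$ that give exact selection in Proposition 1, the tolerated contamination $\alpha^*$ tends to zero as $\theta$ decreases to $1$. This is compatible with the breakdown point $1-1/n$, because the failure is a movement toward the origin.

## 3 A Constrained MM-BR Estimator

In the original MM method, the final loss may not exceed the loss of the initial estimate, which is at most $n/2$ (Yohai, 1987). The penalized definition (2) has no such safeguard. We restore it by defining

$$\hat\beta^{\,C}_\lambda\in\arg\min\{L(\beta):l(\beta)\le n/2\}.\tag{6}$$

A similar constraint appears in the unpenalized constrained M estimators of Mendes and Tyler (1996).

**Proposition 4.** *Suppose that $b<1/2$, and let $\lambda=\lambda(v)$ with $v>v_0$. Then the conclusions of Proposition 1(i) hold for $\hat\beta^{\,C}_\lambda$, for every $\theta\in[0,\infty]$.*

With $v>\max(1,v_0)$, the estimator (6) selects the true model and has squared error $O_p(s\log p/n)$, however large the coefficients are.

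## 4 Numerical Illustration

Take normal errors with standard deviation $\sigma$, a scale estimate consistent for $\sigma$, and the bisquare function with $c_0=4.685$. Then $b\approx0.119$ and $A\approx0.045$, so (5) becomes

$$n^*\approx0.116\,(\|\beta_0\|_1/\sigma)^2\log p .$$

Case 2 of Arslan (2015) has $p=50$ and ten coefficients equal to $2$. For $\sigma=0.5$ the formula gives $n^*\approx730$, while $2s\log(p-s)\approx74$. Quite ordinary coefficients can therefore make $n^*$ large.

The first block of Table 4 in that paper concerns this case without contamination. The MM-LASSO misses $2.60$ of the ten variables on average, and its mean model error is $27.19$. The two competing methods miss none. Under the covariance matrix used there, the model error of the zero vector is

$$4\sum_{i,j\le10}2^{-|i-j|}\approx104.0 .$$

If 26 of the 100 runs returned zero and the others kept all ten variables, the average number missed would be $2.60$. Those 26 runs would contribute $27.04$ to the mean error, which is nearly all of the reported value.

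This agreement is only suggestive. That experiment has correlated covariates, a large ratio $p/n$ and a local algorithm, so the propositions do not apply to it literally.

## 5 Conclusions and discussion

Selection theory for bridge estimators usually assumes a lower bound on the signal. With a bounded loss an upper bound is needed as well, and (4) gives its size. The ratio $n/n^*$ governs the collapse of the path, the number of unavoidable false positives, the consistency of the fitted values and the tolerated contamination. The constraint in (6) removes the upper bound.

Our results concern global minimizers and independent normal covariates, and Proposition 3 holds the scale fixed under contamination. We have not treated the boundary values of $\theta$. For $\gamma<1$, we do not know whether $C_0$ can be replaced by $1$.

## Appendix

A random variable that tends to zero in probability is bounded w.h.p. by a deterministic sequence tending to zero. We may therefore work on events of probability tending to one on which all $o(\cdot)$ terms are deterministic. To prove a uniform statement on these events, we take an arbitrary sequence of outcomes and parameter values and pass to subsequences.

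For $\beta\in R^p$, write

$$\delta=\beta-\beta_0,\qquad t=\|\delta\|,\qquad \Pi=\lambda P(\delta_{S^c})/n,\qquad \omega=\sqrt{(\log p)/n}.$$

Let $\rho_\sigma(r)=\rho(r/\sigma)$, $l_\sigma(\beta)=\sum_i\rho_\sigma(r_i(\beta))$ and $\Psi_\sigma(\beta)=(\rho_\sigma'(r_i(\beta)))_{i\le n}$, so that $\nabla l_\sigma=-X^T\Psi_\sigma$. The subscript is omitted when $\sigma=\hat\sigma$. By A1, the functions $\rho_\sigma$, $\rho'_\sigma$ and $\rho''_\sigma$ are bounded and Lipschitz in $(r,\sigma)\in R\times[1/2,2]$. In particular, $\sup_\beta|l-l_1|=o(n)$, and $l(\beta)/n\to b$ whenever $\|X\delta\|^2=o(n)$.

Subadditivity of $|x|^\gamma$ and Hölder's inequality give

$$|P(\beta_S)-P_0|\le s^{1-\gamma/2}t^\gamma,\qquad \|\delta_{S^c}\|_1\le t\,\{P(\delta_{S^c})/t^\gamma\}^{1/(2-\gamma)}.\tag{7}$$

Thus $L(\beta)\le L(\beta_0)$ implies

$$l(\beta)/n+\Pi\le b+o(1)+\lambda s^{1-\gamma/2}t^\gamma/n.\tag{8}$$

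If $\theta<\infty$, then $P_0\ge c\omega^{\gamma-2}$. Since $s\omega^2\to0$ and $P_0\le s^{1-\gamma/2}\|\beta_0\|^\gamma$, we then have

$$s^{1-\gamma/2}=o(P_0),\qquad \|\beta_0\|\to\infty.\tag{9}$$

We use three facts about normal variables. First, the norm of an $m\times k$ standard normal matrix exceeds $\sqrt m+\sqrt k+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). By a union bound, w.h.p. all nonempty sets of rows $I$ and columns $T$ satisfy

$$\|X_{I,T}\|^2\le C\{|I|\log(en/|I|)+|T|\log p\},\qquad \|X_T\|^2\le C(n+|T|\log p).\tag{10}$$

Second, let $\zeta\sim N_p(\mathbf 0,I)$ and $\tau^2=2\log^+(p/n)+2\log\log p=(2\kappa+o(1))\log p$. Since $E(|\zeta_j|-\tau)_+^2\le e^{-\tau^2/2}$, Markov's inequality gives

$$\sum_j(|\zeta_j|-\tau)_+^2=o(n)\quad\text{w.h.p.}\tag{11}$$

Third, let $h\sim N_n(\mathbf 0,I)$ be independent of $\zeta$. For every countable union of compact sets $\mathcal K\subset R^p\times R^n$,

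$$\Pr\{\exists\delta:(\delta,X\delta)\in\mathcal K\}\le2\Pr\big\{\exists(\delta,V)\in\mathcal K:\big\|V-\|\delta\|h\big\|\le\zeta^T\delta\big\}.\tag{12}$$

For compact $\mathcal K$, this is the min-max inequality of Gordon (1985) applied to $\min_{(\delta,V)\in\mathcal K}\max_{\|u\|=1}u^T(X\delta-V)$. See Thrampoulidis et al. (2015) and Miolane and Montanari (2021) for this form, which requires no convexity. The general case follows by taking increasing unions.

**Lemma 1.** *For $\nu>0$, let $Q_\nu(x)=\min_z\{\rho(z)+(x-z)^2/(2\nu)\}$. Then $Q_\nu$ is even and nondecreasing on $[0,\infty)$, and $EQ_\nu(\varepsilon_1)\ge b-\nu A/2$.*

*Proof.* Evenness is clear. For $x\ge0$, choose a measurable minimizer $z(x)\in[0,x]$. If $0\le x'<x$, the choice $z=\min(z(x),x')$ shows that $Q_\nu(x')\le Q_\nu(x)$.

By A2, the distribution of $|\varepsilon_1|$ is a mixture of uniform distributions on intervals $[0,M]$, so it suffices to treat one such interval. Let $I_x=[z(x),x]$ and $D(u)=\int_0^M1\{u\in I_x\}dx$. For $x'<x$, the length of $I_x\cap I_{x'}$ is at most $(x'-z(x))_+$. Hence

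$$\int_0^MD^2\le2\int_0^M\!\!\int_0^x(x'-z(x))_+\,dx'dx=\int_0^M(x-z(x))^2dx .$$

(This is a one-dimensional relative of a transport bound of Loeper, 2006.) It follows that

$$\int_0^M\{\rho(x)-\rho(z(x))\}dx=\int_0^M\rho'D\le\frac\nu2\int_0^M\rho'^2+\frac1{2\nu}\int_0^M(x-z(x))^2dx .$$

Therefore $\int_0^M(\rho-Q_\nu)\le(\nu/2)\int_0^M\rho'^2$. ∎

The combination of (12) with the envelopes $Q_\nu$ in the next lemma follows Zhou et al. (2022).

**Lemma 2.** *There is a sequence $a_n\to0$ such that, with $w=a_nt+\tau\|\delta_{S^c}\|_1/\sqrt n$, the following hold w.h.p., uniformly in $\beta\neq\beta_0$:*

$$\big|n^{-1/2}\|X\delta\|-t\big|\le w,\tag{13}$$

$$l(\beta)/n\ge b+c\min(t^2,1)-Cw-o(1),\tag{14}$$

$$l(\beta)/n\ge b-\sqrt A\,w-o(1),\tag{15}$$

$$1-l(\beta)/n\le n^{-1}\#\{i:|r_i(\beta)|\le2c_0\}\le2c_0/t+2(w/t)^{2/3}+o(1).\tag{16}$$

*The constants depend only on $\rho$ and $F$.*

*Proof.* The first inequality in (16) holds when $\hat\sigma\le2$, and in (14) and (15) we may replace $l$ by $l_1$. Apply (12), conditionally on $\varepsilon$, to the set on which one of the remaining inequalities fails. It then suffices to prove them with $X\delta$ replaced by $th+\mathbf e$, for every $\mathbf e$ with $\|\mathbf e\|\le\zeta^T\delta$.

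By (11) and $\|\zeta_S\|^2=o(n)$, we have $\zeta^T\delta\le o(\sqrt n)t+\tau\|\delta_{S^c}\|_1$. Also $\|h\|/\sqrt n\to1$. For a suitable $a_n$ this gives (13) and $\|\mathbf e\|\le\sqrt n\,w$.

The sets $\{(\varepsilon_1,h_1):|\varepsilon_1-th_1|\le u\}$ form a Vapnik–Chervonenkis (VC) class, so their empirical frequencies converge uniformly in $(t,u)$. The functions $\rho$ and $Q_\nu$ are mixtures of the indicators $1\{|x|>u\}$. Hence their sample averages at $\varepsilon_i-th_i$ converge to their expectations, uniformly in $t$ and $\nu$. The same representation and A2 show that $E\rho(\varepsilon_1+u)$ and $EQ_\nu(\varepsilon_1+u)$ are even in $u$ and nondecreasing in $|u|$.

Since $B>0$, it follows that $E\rho(\varepsilon_1-th_1)\ge b+c\min(t^2,1)$. The Lipschitz property of $\rho$ now gives (14). Next, $\rho(x-e)\ge Q_\nu(x)-e^2/(2\nu)$. By Lemma 1, the average loss is at least $b-\nu A/2-w^2/(2\nu)-o(1)$, and $\nu=w/\sqrt A$ gives (15).

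Finally, for every $u>0$, the fraction of $i$ with $|\varepsilon_i-th_i-e_i|\le2c_0$ is at most $(2c_0+u)/t+w^2/u^2+o(1)$. Taking $u=(w^2t)^{1/3}$ gives (16). ∎

If $P(\beta)\le P_0$, then (7) gives $\|\delta_{S^c}\|_1\le\sqrt s\,t$. In general, $\|\delta_{S^c}\|_1\le\sqrt{FP(\beta)}\,t$. Thus

$$w=o(t)\quad\text{if }P(\beta)\le P_0\text{ or }FP(\beta)\log p=o(n).\tag{17}$$

**Lemma 3.** *Let $\lambda=\lambda(v)$ with $v>v_0$. Every sequence of vectors with $L(\beta)\le L(\beta_0)$ has a subsequence along which either*

*(a) $t\to0$, $\Pi\to0$ and $\|X\delta\|^2=o(n)$; or*

*(b) $t\to\infty$, $l(\beta)/n\to1$, and only $o(n)$ residuals lie in $[-2c_0,2c_0]$.*

*Proof.* The last term of (8) equals $\Lambda(vs\omega^2)^{1-\gamma/2}t^\gamma=o(t^\gamma)$. By (7),

$$w\le a_nt+\sqrt{\frac{2\kappa+o(1)}v}\;t\left(\frac{\Pi}{\Lambda t^\gamma}\right)^{1/(2-\gamma)}.\tag{18}$$

If $t\to\infty$, then (8) gives $\Pi=o(t^\gamma)$. So $w=o(t)$, and (16) gives (b).

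Otherwise, pass to a subsequence on which $(t,\Pi,w)$ has a finite limit $(\bar t,\bar\Pi,\bar w)$. By (8), $\limsup l/n+\bar\Pi\le b$. Put $q=\sqrt{\kappa/v}<1$.

If $\gamma=1$, then (18) gives $\sqrt A\,\bar w\le q\bar\Pi$, and (15) gives $\bar\Pi\le\sqrt A\,\bar w$. Hence $\bar\Pi=\bar w=0$, and $\bar t=0$ by (14).

If $\gamma<1$, then $\bar w\le Cq\,\bar t^{\,1-\gamma/(2-\gamma)}\bar\Pi^{1/(2-\gamma)}$. Since $q\le1$, $\bar\Pi\le1$ and $\limsup l/n\le b<1$, inequality (16) bounds $\bar t$ by a constant depending only on $\gamma$, $\rho$ and $F$. Young's inequality gives $\bar w\le Cq(\bar t^2+\bar\Pi)$. So (14) yields

$$\bar t^2+\bar\Pi\le C'q(\bar t^2+\bar\Pi),$$

where $C'$ depends only on $\gamma$, $\rho$ and $F$. Set $C_0=\max(1,C'^2)$. Then $C'q<1$, so $\bar t=\bar\Pi=\bar w=0$.

In both cases (13) completes the proof of (a). ∎

**Lemma 4.** *Let $a_n\to0$ and $m_n\log p=o(n)$ be arbitrary deterministic sequences. The following hold w.h.p., uniformly over $\|X\delta\|\le a_n\sqrt n$ and $|\sigma-1|\le a_n$.*

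*(a) $\|\Psi_\sigma(\beta)\|^2=n(A+o(1))$, and $u^T\nabla^2l_\sigma(\beta)u=n(B+o(1))\|u\|^2$ for all $u$ with at most $m_n$ nonzero components.*

*(b) For fixed $0<v<v'$, there is $\xi>0$ with the following property. If $0\le\lambda\le\lambda(v)$ and $|X_j^T\Psi_\sigma(\beta)|\ge H(v')$, then changing $\beta_j$ by one of $\pm\xi\omega$ lowers $l_\sigma+\lambda P$ by at least $c\log p$.*

*Proof.* (a) The first claim follows from the Lipschitz property and the law of large numbers.

For a unit vector $u$, the variables $\rho''(\varepsilon_i)(\mathbf x_i^Tu)^2$ are subexponential with mean $B$. The unit spheres of the $m_n$-dimensional coordinate subspaces have $1/4$-nets of total size at most $(9p)^{m_n}=e^{o(n)}$. Bernstein's inequality therefore proves the second claim at $(\beta,\sigma)=(\beta_0,1)$.

In general, the differences $\Delta_i=\rho''_\sigma(r_i(\beta))-\rho''(\varepsilon_i)$ are bounded, and $\sum\Delta_i^2\le Ca_n^2n$. So $I=\{i:|\Delta_i|>\sqrt{a_n}\}$ has $o(n)$ elements. If $T$ is the support of $u$, then (10) gives

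$$\sum_i|\Delta_i|(\mathbf x_i^Tu)^2\le\sqrt{a_n}\|X_T\|^2+C\|X_{I,T}\|^2=o(n).$$

(b) By (3), there is $\xi>0$ with $B\xi/2+\Lambda v^{1-\gamma/2}\xi^{\gamma-1}<\sqrt{2Av'}$. Take a step of length $\xi\omega$ in the descent direction of $l_\sigma$. By subadditivity, $P$ increases by at most $(\xi\omega)^\gamma$, whatever the value of $\beta_j$. By (a), with $a_n+C\omega$ in place of $a_n$, the total change is at most

$$\xi\left\{-\sqrt{2Av'}+(B+o(1))\xi/2+\Lambda v^{1-\gamma/2}\xi^{\gamma-1}\right\}\log p\le-c\log p.\qquad∎$$

**Lemma 5.** *Let $a_n\to0$. Let $V(\sigma)$, $|\sigma-1|\le a_n$, be a random $C\sqrt n$-Lipschitz curve in $R^n$ that is independent of the columns $X_j$, $j\in D$. Then w.h.p.*

$$\max_{j\in D}\sup_\sigma|X_j^T(V(\sigma)-V(1))|=o(\sqrt{n\log p}).$$

*Proof.* The supremum is at most $\int|X_j^TV'(\sigma)|d\sigma$. Given $V$, this integral has sub-Gaussian norm at most $Ca_n\sqrt n$, by the triangle inequality for that norm. A union bound over $j$ finishes the proof. ∎

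*Proof of Propositions 1 and 4.* We start with Proposition 1(ii). In case (a) of Lemma 3, (7) would give $L(\hat\beta_\lambda)/n\ge b+\lambda P_0/n-o(1)$. Since $v>\theta$, this eventually exceeds $1\ge L(\mathbf 0)/n$. Hence case (b) holds, and $\lambda P(\hat\beta_\lambda)\le n-l(\hat\beta_\lambda)=o(n)$. As $\lambda\ge\lambda^*$ for large $n$, we get $P(\hat\beta_\lambda)=o(P_0)$.

Now let $\hat\beta$ be the estimate in Proposition 1(i) or in Proposition 4. In the first case,

$$l(\hat\beta)/n\le L(\beta_0)/n\to b+(1-b)(v/\theta)^{1-\gamma/2}<1 .$$

In the second case, $\beta_0$ is feasible w.h.p. and $l(\hat\beta)\le n/2$. Either way $L(\hat\beta)\le L(\beta_0)$ and case (b) of Lemma 3 is excluded, so case (a) holds. Then $l(\hat\beta)/n\to b$, so the constraint in (6) is inactive and $\hat\beta$ is a local minimizer of $L$. By A4 its support is $S\cup T$ for some $T\subset S^c$.

*Step 1: $|T|\log p=o(n)$.* For $\gamma<1$ we use the second-order condition, as in Chen et al. (2010). For $j\in T$ it gives $\lambda\gamma(1-\gamma)|\hat\beta_j|^{\gamma-2}\le C\|X_j\|^2\le Cn$, that is,

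$$|\hat\beta_j|\ge c\omega .\tag{19}$$

Hence $|T|\omega^2\le C\Pi\to0$.

For $\gamma=1$, we have $|X_j^T\Psi(\hat\beta)|=\lambda=H(v)$ for $j\in T$. Take $T'\subset T$ of size $m=\min(|T|,\lfloor n/\log p\rfloor)$. We have $\|\Psi(\hat\beta)-\Psi_1(\beta_0)\|=o(\sqrt n)$, and $X^T\Psi_1(\beta_0)$ is $\|\Psi_1(\beta_0)\|$ times a standard normal vector. So (10) and (11) give

$$\sqrt m\,H(v)\le\|X_{T'}^T\Psi_1(\beta_0)\|+o(n)\le\tau\sqrt{mn(A+o(1))}+o(n).$$

Since $v>\kappa$, this forces $m\log p=o(n)$, and hence $m=|T|$.

*Step 2: the fit on the true model.* Choose $a_n\to0$ so slowly that $\sqrt s\,\omega=o(a_n)$ and $|\hat\sigma-1|\le a_n$ w.h.p. For $|\sigma-1|\le a_n$, let $\tilde\beta_\sigma$ minimize $l_\sigma+\lambda P$ over the ball $\{\beta:\beta_{S^c}=\mathbf 0,\ t\le a_n\}$, regarded as a subset of $R^S$.

On this ball the Hessian of $\lambda P$ is $O(\lambda)=o(n)$, by A4. By Lemma 4(a), the objective is strongly convex with modulus $nB/2$. Its gradient at $\beta_0$ has norm at most $C\sqrt{sn\log p}$, by Lemma 5 and $\lambda\le C\sqrt{n\log p}$. Therefore

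$$\|\tilde\beta_\sigma-\beta_0\|\le C\sqrt s\,\omega,\tag{20}$$

and $\tilde\beta_\sigma$ is an interior point. Since $\|X_S\|\le C\sqrt n$, the gradient is $Cn$-Lipschitz in $\sigma$. By strong convexity, $\tilde\beta_\sigma$ is $C$-Lipschitz in $\sigma$. So $V(\sigma)=\Psi_\sigma(\tilde\beta_\sigma)$ is $C\sqrt n$-Lipschitz, and $\|V(1)\|^2=n(A+o(1))$.

These statements hold on an event determined by $(X_S,\varepsilon)$ whose probability tends to one. Given $(X_S,\varepsilon)$, the variables $X_j^TV(1)$, $j\notin S$, are $N(0,\|V(1)\|^2)$. Fix a positive $v'\in(v-\eta/3,v)$, and put

$$\tilde\beta=\tilde\beta_{\hat\sigma},\qquad G_j=X_j^T\Psi(\tilde\beta),\qquad J=\{j\notin S:|G_j|>H(v')\}.$$

Lemma 5, the normal tail bound and Markov's inequality show that w.h.p.

$$\max_{j\notin S}|G_j|\le C\sqrt{n\log p},\qquad |J|\le p^{1-v+2\eta/3}.\tag{21}$$

*Step 3: comparison.* Let $u=\hat\beta-\tilde\beta$. The vector $\tilde\beta$ is feasible, and by Step 1, Lemma 4(a) applies along the segment from $\tilde\beta$ to $\hat\beta$. The derivatives of $L$ in the coordinates of $S$ vanish at $\tilde\beta$, and the curvature of the penalty in these coordinates is $o(n)$. Hence

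$$0\ge L(\hat\beta)-L(\tilde\beta)\ge\tfrac12n(B-o(1))\|u\|^2+\sum_{j\in T}\big(\lambda|u_j|^\gamma-|G_j||u_j|\big).$$

For $j\in T\setminus J$, (3) gives $|G_j||u_j|\le\sqrt{v'/v}\,(nBu_j^2/2+\lambda|u_j|^\gamma)$. Therefore

$$cn\|u\|^2\le\sum_{j\in J}|G_j||u_j|\le C\sqrt{|J|n\log p}\,\|u\|,$$

so that $\|u\|^2\le C|J|\omega^2$.

For $\gamma<1$, (19) now gives $|T|\le C|J|$. For $\gamma=1$, we have

$$|T\setminus J|\,\{H(v)-H(v')\}^2\le\|X_T^T(\Psi(\hat\beta)-\Psi(\tilde\beta))\|^2\le Cn^2\|u\|^2,$$

which again gives $|T|\le C|J|$. The stated bounds follow from (10), (20) and (21). ∎

*Proof of Proposition 2.* Fix $\theta<v_1<v_2<v_3<v_4<\theta+\eta$. Since $L(\hat\beta_\lambda)\le L(\mathbf 0)\le n$, we have the implication

$$\frac{l(\hat\beta_\lambda)}n\to b\ \text{ and }\ P(\hat\beta_\lambda)\ge(1-o(1))P_0\quad\Longrightarrow\quad\lambda\le(1+o(1))\lambda^*\le\lambda(v_1).\tag{22}$$

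(i) Consider pairs $(\lambda,\hat\beta_\lambda)$ with $P(\hat\beta_\lambda)>\eta P_0$ and $FP(\hat\beta_\lambda)\le k_n$. Comparison with $\mathbf 0$ and with $\beta_0$ gives

$$\eta\lambda P_0/n\le1-l(\hat\beta_\lambda)/n,\qquad l(\hat\beta_\lambda)/n\le b+o(1)+\lambda P_0/n .$$

If $t\to\infty$, then $l/n\to1$ by (16) and (17), and these inequalities contradict $b<1$. So $t$ is bounded. As $\lambda\le n/(\eta P_0)$, (8) and (9) give $l/n\le b+o(1)$. Then $t\to0$ by (14) and (17), and (22) applies by (7), (9) and (13). Hence there is a deterministic $a_n\to0$ such that, w.h.p., $|\hat\sigma-1|\le a_n$ and every such pair satisfies $t\le a_n$ and $\lambda\le\lambda(v_1)$.

We show that every such estimate can be improved. Let $\mathcal G$ be an $n^{-2}$-net of $[0,\lambda(v_1)]\times[1-a_n,1+a_n]$ with at most $n^5$ points. For $T\subset S^c$ with $|T|\le k_n$ and $(\lambda',\sigma')\in\mathcal G$, let $\beta'$ minimize $l_{\sigma'}+\lambda'P$ over

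$$\mathcal B_T=\{\beta:\beta_j=0\text{ for }j\notin S\cup T,\ t\le a_n\}.$$

Choose $\beta'$ as a measurable function of $(X_{S\cup T},\varepsilon)$. Given these variables, the scores $X_j^T\Psi_{\sigma'}(\beta')$, $j\notin S\cup T$, are iid centered normal with variance $\|\Psi_{\sigma'}(\beta')\|^2$. There are at least $p/3$ of them. The probability that this variance is at least $nAv_2/v_3$, and yet no score reaches $H(v_2)$ in absolute value, is at most

$$\big(1-p^{-v_3-o(1)}\big)^{p/3}\le\exp(-p^{1-v_4}).$$

The number of triples $(T,\lambda',\sigma')$ is at most $n^5(p+1)^{k_n}=\exp\{o(p^{1-v_4})\}$. By (10) and Lemma 4(a), w.h.p. all the variances exceed $nAv_2/v_3$. So w.h.p. every triple has a score that reaches $H(v_2)$. By Lemma 4(b), a change of size $\xi\omega$ in one coordinate of $\beta'$ gives a vector $\beta''$ at which $l_{\sigma'}+\lambda'P$ is lower by $c\log p$.

Given a pair $(\lambda,\hat\beta_\lambda)$ as above, let $T$ be its set of false positives, and let $(\lambda',\sigma')$ be a net point nearest to $(\lambda,\hat\sigma)$. Since $\hat\beta_\lambda\in\mathcal B_T$,

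$$l_{\sigma'}(\beta'')+\lambda'P(\beta'')\le l_{\sigma'}(\hat\beta_\lambda)+\lambda'P(\hat\beta_\lambda)-c\log p .$$

Both vectors satisfy $|P(\beta)-P_0|\le s+k_n+1\le n$. Replacing $(\lambda',\sigma')$ by $(\lambda,\hat\sigma)$ therefore changes the difference of the two sides by $O(1/n)$. Thus $L(\beta'')<L(\hat\beta_\lambda)$, a contradiction.

(ii) Suppose that a minimizer satisfies $\|X\delta\|^2\le k_n\log p=o(n)$. Then $l/n\to b$. If $P(\hat\beta_\lambda)\le P_0$, then (13) and (17) give $t\to0$. So in any case $P(\hat\beta_\lambda)\ge(1-o(1))P_0$, and (22) gives $\lambda\le\lambda(v_1)$. By Lemma 4(b),

$$|X_j^T\Psi(\hat\beta_\lambda)|<H(v_2)\quad\text{for all }j.$$

Given $\varepsilon$, the number of $j$ with $|X_j^T\Psi_1(\beta_0)|\ge H(v_3)$ is binomial with mean $p^{1-v_3+o(1)}$. So w.h.p. there is a set $J$ of $m=\lfloor\min(n/\log p,\ p^{1-v_4})\rfloor$ such indices. By Lemma 5 and (10),

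$$c\,mn\log p\le\|X_J^T(\Psi(\hat\beta_\lambda)-\Psi(\beta_0))\|^2\le Cn\|X\delta\|^2\le Cnk_n\log p .$$

This contradicts $k_n=o(m)$ and proves the first bound.

Almost surely, every minimizer has at most $n$ nonzero components. Otherwise, take $u\ne\mathbf 0$ with $Xu=\mathbf 0$, supported on $n+1$ of them. The loss is constant in the direction $u$. For $\gamma<1$, the penalty is locally strictly concave in this direction. For $\gamma=1$, it is locally linear with slope $\sum\pm u_j$, and almost surely this slope is nonzero for all supports and signs. Both cases contradict minimality. Hence $\|X\delta\|^2\le Cn(\log p)\,t^2$ by (10), and the second bound follows.

(iii) Let $N=\|\beta_0\|$, and let $C_1$ satisfy $\|\beta_0\|_\infty P_0\le C_1N^2$. Decreasing $\eta$ preserves the conditions on $k_n$, so we may assume $\eta\le1/(4C_1)$. For $\|\beta\|_1\le\eta P_0$,

$$N^2-t^2\le2\|\beta_0\|_\infty\|\beta\|_1\le2C_1N^2\|\beta\|_1/P_0\le N^2/2.\tag{23}$$

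So $t\to\infty$ by (9). If a minimizer lies in this set, then $l/n\to1$ by (16) and (17). Comparison with $\beta_0$ then gives $\lambda\ge(1-o(1))\lambda^*\ge c\sqrt{n\log p}$, because $\theta>0$. In view of (i), it remains to show that for each fixed $c_1>0$, w.h.p.

$$l_\sigma(\mathbf 0)-l_\sigma(\beta)<c_1\sqrt{n\log p}\,\|\beta\|_1\quad\text{for all }0<\|\beta\|_1\le\eta P_0,\ \sigma\in[1/2,2].\tag{24}$$

Write $\beta=\mu\beta_0/N+\beta^\perp$ with $\beta^\perp$ orthogonal to $\beta_0$, and put $d=\|\beta^\perp\|$ and $z=X\beta_0/N$. The restriction of $X$ to the orthogonal complement of $\beta_0$ is independent of $(z,\varepsilon)$. By (12), conditionally on $(z,\varepsilon)$, we may replace $X\beta^\perp$ by $dh+\mathbf e$ with $\|\mathbf e\|\le\zeta^T\beta^\perp$. The projection of $\zeta$ on that complement has coordinates of variance at most one. So w.h.p. $\|\mathbf e\|\le2\sqrt{\log p}\,\|\beta\|_1$ for all $\beta$. The residuals become $R_i-e_i$, where

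$$R_i=\varepsilon_i+(N-\mu)z_i-dh_i$$

has the distribution of $\varepsilon_1+th_1$. We split the left side of (24) into three terms.

The first is the expectation of $\sum_i\{\rho_\sigma(y_i)-\rho_\sigma(R_i)\}$. It equals $n\{g(N)-g(t)\}$, where $g(t)=E\rho_\sigma(\varepsilon_1+th_1)$ is nondecreasing. Since $1-\rho_\sigma$ has bounded support, differentiating the normal density gives $g'(t)\le C/t^2$. By (23) and $P_0\ge c/\omega$, this term is at most

$$Cn\|\beta\|_1/(NP_0)=o(\sqrt{n\log p})\,\|\beta\|_1 .$$

The second is the centered version of the same sum, which vanishes at $\mu=d=0$. Its partial derivatives in $\mu$ and $d$ are centered sums of $z_i\rho'_\sigma(R_i)$ and $h_i\rho'_\sigma(R_i)$. The function $\rho'$ is a difference of two bounded monotone functions. Up to the factor $1/\sigma$, the summands are thus differences of members of fixed VC-subgraph classes with square integrable envelopes. The derivatives are therefore uniformly $O_p(\sqrt n)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.14.1). So this term is $O_p(\sqrt n)\|\beta\|_1$.

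The third is $\sum_i\{\rho_\sigma(R_i)-\rho_\sigma(R_i-e_i)\}$. Each summand is at most $C|e_i|$. By uniform convergence of frequencies and $t\ge N/\sqrt2$, only $o(n)$ indices have $|R_i|\le\sqrt N$. For the other indices, the summand vanishes unless $|e_i|\ge\sqrt N/2$, so it is at most $2|e_i|/\sqrt N$. By the Cauchy–Schwarz inequality, the third term is at most $o(\sqrt n)\|\mathbf e\|=o(\sqrt{n\log p})\|\beta\|_1$.

The three bounds prove (24). ∎

*Proof of the Corollary.* The estimates in Proposition 1(i) are noncollapsed, by (7) and A4. For (i), use Proposition 2 with $k_n=0$, and Proposition 1 with $\max(1,v_0)<v<\theta$. For (ii), use Proposition 1 with $v$ close to $\theta$, and Proposition 2 with $k_n=p^{1-\theta-\eta}$. This choice is admissible because $\theta>\kappa$.

The first claim of (iii) follows from Proposition 1 with $v_0<v<\theta$. If $\theta<\kappa$ and $\eta<\kappa-\theta$, then $p^{1-\theta-\eta}\ge n$ for large $n$. Proposition 2(ii) then shows that the best prediction error exceeds any given sequence tending to zero, w.h.p. So it does not tend to zero in probability. ∎

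*Proof of Proposition 3.* Let $L$ be the objective function of the original sample, so that $L(\beta_0)/n\to1-\alpha^*$. The added observations contribute between $0$ and $m$ to the objective.

If $\alpha<\alpha^*$, every minimizer of the contaminated objective satisfies $L(\beta)\le L(\beta_0)+m\le(1-c)n$. Then $\Pi\le1$ and $l/n\le1-c$. By (16) and (18), $t$ cannot tend to infinity.

Let $\alpha>\alpha^*$. The minimizers of $L$ fall under case (a) of Lemma 3, so (7) gives $\min L=L(\beta_0)-o(n)$. If $t$ is bounded, then $\beta_0^T\beta\to\infty$ by (9), and each added observation has loss $1$. The contaminated objective is then at least $n(1-\alpha^*+\alpha-o(1))>n$. At $\beta=\mathbf 0$ it is at most $n$. Hence $t\to\infty$ for its minimizers. ∎
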